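# Finding the orthant of a sparse vector from perturbed data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse linear regression with bounded perturbations on all the data reduces to a linear program once an orthant containing the unknown vector is available. An orthant says less than the signed support, since the signs assigned to the null components are arbitrary. In this paper, we determine how many measurements it costs. For a random $k$-sparse vector in dimension $n$, we prove that every linear measurement system must convey $(1-o(1))\,k\log\min\{k,n/k\}$ nats, although only $k$ signs matter. We deduce the exact first-order number of measurements under worst-case and under random bounded perturbations. This number does not depend on $n$ when $n\ge k^2$. For Gaussian matrices, the threshold is the median of three explicit quantities, and the minimum-norm solution attains it precisely when $n$ is at least an explicit power of $k$.

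## 1 Introduction

In errors-in-variables regression, both the matrix and the output of a system $y=Ax$ are perturbed. If the perturbations are bounded entrywise, the feasible parameter set is a polyhedron in each orthant, but it is not convex as a whole [3]. A sparse solution can therefore be sought by linear programming when the signs of $x$ are known [4]. For unknown signs, Fosson, Cerone and Regruto [9] propose an $\ell_2+\ell_1$ method: an $\ell_2$ stage selects the orthant of the Tikhonov solution, and an $\ell_1$ stage solves the linear program there. They give a sufficient condition, which depends on the unknown support, for the selected orthant to contain $x$.

The $\ell_2$ stage addresses an unusual estimation problem. It must be right on the $k$ non-zero components of $x\in\mathbb R^n$, but it need not say which they are. It is natural to ask whether this is really easier than recovering $x$, and whether the $\ell_2$ stage is a good way to do it.

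To our knowledge, these questions have not been studied. In compressed sensing, sign recovery includes the identification of the zeros. The known sample sizes are of order $k\log n$ for Lasso and for correlation methods [16, 8], and at least of order $k\log(n/k)$ for the refined method of [14]. At signal-to-noise ratio $\rho$, even recovering almost all of the support requires about $2k\log(n/k)/\log(1+\rho)$ measurements [1]. Reeves, Xu and Zadik [15] prove that this is an all-or-nothing threshold for Gaussian matrices, when $k\le n^{1/2-\delta}$ and $\rho$ is large. These lower bounds rest on the entropy of the support, and they do not apply to the orthant.

A closer analogue is the *retrieval* problem in data structures, where a value must be returned correctly on $k$ stored keys and may be arbitrary elsewhere. One-bit values can be stored in $(1+o(1))k$ bits [7]. With insertions and deletions, the cost is $\Theta(k\log\log k)$ bits for $k^3\le n\le k^{O(1)}$ [6, 12]. Thus, counting the possible answers gives only $k$ bits, and any lower bound of order $k\log k$ must exploit the linearity of the measurements.

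### 1.1 Contribution

We consider vectors with random positions, random signs and unit amplitudes, and we set $\Lambda=\log\min\{k,n/k\}$. Our results are the following.

First, no matrix and no estimator can find the orthant reliably from less than $(1-o(1))k\Lambda$ nats (Theorem 1). For $n\le k^2$, the orthant thus requires as much information as the whole vector.

Second, this bound is attained. Under worst-case perturbations of total size $\eta\le1$, the optimal number of measurements is $k\Lambda/\log(\sqrt k/\eta)$ (Theorem 2). For constant $\eta$, this is $(2+o(1))k$ for every $n\ge k^2$. Theorem 4 is the corresponding result for random perturbations.

Third, for Gaussian matrices and random perturbations, the sharp threshold is the median of
$$
m_1=\frac{2k\log k}{\rho},\qquad m_2=\frac{2k\log(n/k)}{\log(1+\rho)},\qquad m_3=\Big(1+\frac1\rho\Big)2k\log k ,
$$
while the threshold of the $\ell_2$ stage is $m_3$ (Theorem 3).

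The paper is organized as follows. Section 2 states the problem, and Section 3 describes the estimators. Section 4 contains the theorems and their proofs. Section 5 compares the thresholds numerically, and Section 6 concludes.

## 2 Problem statement

Let $y=Ax$, with $A\in\mathbb R^{m,n}$. The available data are $\bar y=y+\delta_y$ and $\bar A=A+\delta_A$. The entries of $\delta_y$ and $\delta_A$ are bounded in magnitude by $\Delta_y$ and $\Delta_A$. Hence
$$
\bar y=\bar Ax+w,\qquad w=\delta_y-\delta_Ax. \tag{1}
$$
An estimator $\hat s(\bar A,\bar y)\in\{-1,1\}^n$ *succeeds* if $\hat s_ix_i\ge0$ for all $i$. Randomization does not increase the optimal success probability, so in the lower bounds we take $\hat s$ deterministic.

Logarithms are natural. Limits refer to $k\to\infty$ with $n\ge k^{1+\epsilon_0}$, for a fixed $\epsilon_0\in(0,1]$. No upper bound is imposed on $n$. Note that $\epsilon_0\log k\le\Lambda\le\log k$.

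**The unknown vector.** An *atom* is a uniformly random element of $\{\pm e_1,\dots,\pm e_n\}$, and the *position* of $\pm e_i$ is $i$. We take
$$
x=a_1+\dots+a_k
$$
with independent atoms, and we denote the support of $x$ by $S$. An atom is *isolated* if no other atom has its position. An atom $a$ *agrees* with $s\in\{-1,1\}^n$ if $\langle a,s\rangle=1$, and *disagrees* otherwise.

Let $Q$ be the number of pairs of atoms with the same position. At least $k-2Q$ atoms are isolated, and $|\,\|x\|_2^2-k\,|\le2Q$. We call $x$ *typical* if $Q\le k^{1-\epsilon_0/2}$ and $\|x\|_\infty\le d:=\lfloor1/\epsilon_0\rfloor+1$. This has probability $1-o(1)$, because $\mathbb EQ\le k^2/n$ and some position is drawn $d+1$ times with probability at most $k^{d+1}/n^d$. If $n/k^2\to\infty$, then with probability $1-o(1)$ the vector $x$ has exactly $k$ non-zero entries, all equal to $\pm1$.

**The design.** The matrix $\bar A$ may be deterministic or random, and is independent of $x$. It is *admissible* if $\mathbb E\|\bar A\|_F^2\le mn$. This includes every matrix with columns of norm $\sqrt m$, which is the normalization of [9] up to scale. It also includes the *Gaussian design*, with independent $\mathcal N(0,1)$ entries.

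**The perturbations.** We consider three models.

- In the *worst-case model*, the estimator must succeed for all $\delta_y,\delta_A$ within the bounds. We set $\eta=\Delta_y+k\Delta_A$ and assume $k^{-B}\le\eta\le1$ for a fixed $B$.
- In the *uniform model*, $\Delta_A>0$ and $\Delta_y\ge0$ are fixed. The entries of the perturbations are uniform in their ranges, independent of each other and of $(\bar A,x)$. We set $\rho=3/\Delta_A^2$ and $\sigma^2=k/\rho$.
- In the *Gaussian-noise model*, $w\sim\mathcal N(0,\sigma^2I)$ in (1) is independent of $(\bar A,x)$. We set $\rho=k/\sigma^2$.

In the first two models we assume $m=O(k\log k)$, a range that contains all the thresholds found below.

We will use the following consequence of $\binom{2n+\ell}{\ell}\le(3en/\ell)^\ell$:
$$
\#\{h\in\mathbb Z^n:\|h\|_1\le\ell\}\le\exp\big(\ell\log(n/k)+3k\big),\qquad 0\le\ell\le k. \tag{2}
$$

## 3 Sign recovery approaches

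### 3.1 The $\ell_2$ stage

The $\ell_2$ stage of [9] returns the signs of
$$
x^\sharp=\bar A^T(\bar A\bar A^T+\lambda I)^{-1}\bar y .
$$
We allow any deterministic $\lambda\ge0$. The case $\lambda=0$ is the minimum-norm solution.

### 3.2 Folded designs

Different components can share a column, as long as two non-zero components do not. This is the usual hashing idea of sketches and data structures; see, e.g., [5, 12].

Let $n'=\min\{n,\lceil k^2\log k\rceil\}$, so that $\log(n'/k)=(1+o(1))\Lambda$. Let $G\in\mathbb R^{m,n'}$ be a Gaussian design. Let $\pi:\{1,\dots,n\}\to\{1,\dots,n'\}$ be the identity if $n'=n$, and a uniformly random map otherwise. The *folded design* has columns $\bar A_i=G_{\pi(i)}$. It is admissible, and $\bar Ax=Gz$ with $z_j=\sum_{\pi(i)=j}x_i$.

If $n'<n$, then with probability $1-o(1)$ the $k$ positions are distinct and have distinct images. In that case $z$ is typical, and any successful sign vector $s$ for $z$ gives the successful sign vector $\hat s_i=s_{\pi(i)}$ for $x$.

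### 3.3 Summary of the estimators

The following estimators are written for $(G,z)$. They use exhaustive search, and they serve to show that our lower bounds are attained. Let $\mathcal T$ be the set of integer vectors $z'$ such that
$$
\|z'\|_1\le k,\qquad \|z'\|_0\ge k-k/\log k,\qquad \|z'\|_2^2\le k+k/\log k .
$$
For large $k$, a typical vector belongs to $\mathcal T$, even after one of its entries is set to zero.

**Algorithm 1 (worst-case perturbations).** Find an integer vector $z'$ with $\|z'\|_1\le k$ and $\|\bar y-Gz'\|_\infty\le\eta$. Return its signs, with arbitrary values on its zeros.

**Algorithm 2 (random perturbations).** For each $i$, let $\hat z^{(i)}$ minimize $\|\bar y-Gz'\|_2$ over $z'\in\mathcal T$ with $z'_i=0$. Return $s_i=\operatorname{sign}\langle G_i,\bar y-G\hat z^{(i)}\rangle$.

A pilot estimate followed by componentwise tests is also used in [14]. Leaving out one column lets us use the same measurements in both steps.

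## 4 Analysis

### 4.1 A lower bound for arbitrary designs

**Theorem 1.** *Consider the Gaussian-noise model with an admissible design, where $\rho>0$ may depend on $k$. Fix $\alpha\in(0,1)$. If*
$$
\frac m2\log(1+\rho)\le\alpha k\Lambda ,
$$
*then every estimator fails with probability at least $(1-\alpha)^2-o(1)$.*

Before the proof, we introduce some notation and two lemmas. Let $a,a',a_1,a_2,\dots$ be independent atoms, and let $g_1,g_2,\dots$ be independent $\mathcal N(0,\rho^{-1}I)$ vectors. Set
$$
\xi_j=\bar Aa_j+g_j,\qquad Y_N=\xi_1+\dots+\xi_N ,
$$
so that we may take $\bar y=Y_k$. For $N\ge1$, let $p_N$ and $q_N$ be the densities of $Y_N$ and $Y_N+\bar Aa$, given $\bar A$. Both are positive and even. We define the *cost* of adding the atom $a$ at the point $y$, and its mean, by
$$
c_N(y,a)=\log\frac{p_N(y)}{q_N(y+\bar Aa)},\qquad J_N=\mathbb E\,c_N(Y_N,a)=I(a;Y_N+\bar Aa\mid\bar A).
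$$
We write $u_-=\max\{-u,0\}$ and $u_+=\max\{u,0\}$. Since $\mathbb Ee^{-c_N(Y_N,a)}=1$,
$$
\mathbb E\,[c_N(Y_N,a)]_-\le1. \tag{3}
$$

For fixed $N$, let $\mathcal I_N(j)$ be the mutual information, given $\bar A$, between $(a_1,\dots,a_j)$ and the output $\bar A(a_1+\dots+a_j)+g_1+\dots+g_N$. By the chain rule, $\mathcal I_N(j+1)-\mathcal I_N(j)$ is the information that the output with $j+1$ atoms carries about one of them. By data processing, it is non-increasing in $j$; this is the classical concavity of the entropy of a random walk [11]. It equals $J_N$ for $j=N$. Moreover, $\mathbb E\|\bar A(a_1+\dots+a_N)\|_2^2\le mN$, so the capacity of the Gaussian channel gives $\mathcal I_N(N)\le\frac m2\log(1+\rho)$. Therefore
$$
J_N\le\frac{\frac m2\log(1+\rho)-\mathcal I_N(j)}{N-j},\qquad 0\le j<N. \tag{4}
$$

The first lemma shows that success is unlikely when a new atom is cheap with both signs, that is, on the event
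$$
\mathcal E_N(\tau)=\{c_N(Y_N,a)\le\tau\ \text{ and }\ c_N(Y_N,-a)\le\tau\}.
$$

**Lemma 1.** *If $N,r\ge1$ and $N+r\le k$, every estimator satisfies*
$$
\mathbb P(\text{success},\ \mathcal E_N(\tau))\le\frac{2e^\tau}{r+1}+\frac{rk}{n}.
$$

**Proof.** Let $\mathcal A$ be the event that $a_{N+1},\dots,a_{N+r}$ all agree with $\hat s(Y_k)$. Success implies $\mathcal A$ unless one of these atoms is not isolated, which has probability at most $rk/n$.

The event $\mathcal A\cap\mathcal E_N(\tau)$ is invariant under $a\mapsto-a$, and exactly one of $\pm a$ disagrees with $\hat s(Y_k)$. Hence
$$
\mathbb P(\mathcal A\cap\mathcal E_N(\tau))=2\,\mathbb P\big(\mathcal A\cap\mathcal E_N(\tau),\ a\text{ disagrees with }\hat s(Y_k)\big).
$$
Condition on $\bar A$, on $a$, and on $(a_j,g_j)$ for $j>N$, and integrate over the value $y$ of $Y_N$. On $\mathcal E_N(\tau)$ we have $p_N(y)\le e^\tau q_N(y-\bar Aa)$. The function $q_N(\,\cdot-\bar Aa)$ is the conditional density of $Y_N+\bar Aa'+\bar Aa$. Thus, the probability on the right is at most
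$$
e^\tau\,\mathbb P\big(a_{N+1},\dots,a_{N+r}\text{ agree and }a\text{ disagrees with }\hat s(Y_k+\bar Aa'+\bar Aa)\big).
$$
The new argument of $\hat s$ is symmetric in the $r+1$ atoms $a,a_{N+1},\dots,a_{N+r}$. The events that a specified one of them is the only one to disagree are disjoint and equally likely. Each has probability at most $1/(r+1)$. ∎

The bound (4) controls the two signs separately, and a union bound over them would lose a factor 2 in Theorem 1. The second lemma avoids this loss. It shows that costs almost decrease as atoms are added, so that the events for the two signs are almost positively correlated. The argument adapts the covariance proof of the Harris inequality for Poisson processes [13, Chapter 20].

**Lemma 2.** *Fix $\epsilon\in(0,1/8)$ and $\beta\in(0,1)$. Suppose that $J_N\le\beta(1-2\epsilon)\Lambda$ for all $N\ge N_0:=\lceil(1-4\epsilon)k\rceil$. Then, for some $N\in[N_0,(1-\epsilon)k]$,*
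$$
\mathbb P\big(\mathcal E_N((1-\epsilon)\Lambda)\big)\ge(1-\beta)^2-o(1).
$$

**Proof.** *Step 1: approximate monotonicity.* Let $\Xi_N=c_{N+1}(Y_{N+1},a)-c_N(Y_N,a)$. Let $\xi$ be a further copy of $\xi_1$, independent of the other variables given $\bar A$. The substitution $v=y+\xi+\bar Aa$ gives
$$
\begin{aligned}
\mathbb E[e^{\Xi_N}\mid\bar A]&=\mathbb E_{a,\xi}\int\frac{p_{N+1}(y+\xi)\,q_N(y+\bar Aa)}{q_{N+1}(y+\xi+\bar Aa)}\,dy\\
&=\int\frac{\mathbb E_a\,p_{N+1}(v-\bar Aa)\;\mathbb E_\xi\,q_N(v-\xi)}{q_{N+1}(v)}\,dv=1,
\end{aligned}
$$
because both factors in the last numerator equal $q_{N+1}(v)$. With $\Psi(u)=e^u-1-u\ge0$, we obtain
$$
\mathbb E\,\Psi(\Xi_N)=J_N-J_{N+1},\qquad\text{hence}\qquad\sum_{N\ge N_0}\mathbb E\,\Psi(\Xi_N)\le\Lambda. \tag{5}
$$

Let $\phi$ be equal to 1 on $(-\infty,(1-2\epsilon)\Lambda]$, equal to 0 on $[(1-\epsilon)\Lambda,\infty)$, and linear in between. We use the elementary inequalities $\min\{|u|,u^2\}\le3\Psi(u)$ and $u_+^2\le2\Psi(u)$. If $\epsilon\Lambda\ge1$, they imply, for all $c$ and $u$,
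$$
[\phi(c+u)-\phi(c)]^2\le\frac{3\Psi(u)}{\epsilon\Lambda},\qquad[\phi(c+u)-\phi(c)]_-^2\le\frac{2\Psi(u)}{(\epsilon\Lambda)^2}. \tag{6}
$$

*Step 2: a Poisson number of atoms.* Let $(\nu_s)_{s\ge0}$ be an independent Poisson process of rate one, and let $Z_s=(\nu_s,Y_{\nu_s})$. For each $N$ we have $\int_0^\infty\mathbb P(\nu_t=N)\,dt=1$. By (5), there is therefore $t\in[(1-3\epsilon)k,(1-2\epsilon)k]$ such that
$$
\sum_{N\ge N_0}\mathbb P(\nu_t=N)\,\mathbb E\,\Psi(\Xi_N)\le\frac{\Lambda}{\epsilon k}.
$$
The probability that $\nu_t\notin[N_0,(1-\epsilon)k]$ is exponentially small in $k$.

Define $F(N,y)=\phi(c_N(y,a))$ and $F'(N,y)=\phi(c_N(y,-a))$, with value 0 for $N=0$. Write $\nabla_\xi f(N,y)=f(N+1,y+\xi)-f(N,y)$. The variables $D=\nabla_\xi F(Z_t)$ and $D'=\nabla_\xi F'(Z_t)$ have the same law and are bounded by 1. By (6),
$$
t\,\mathbb ED^2\le\frac3{\epsilon^2}+o(1),\qquad t\,\mathbb ED_-^2\le\frac{2}{\epsilon^3\Lambda}+o(1)=o(1). \tag{7}
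$$

*Step 3: covariance.* Given $(\bar A,a)$, the process $Z$ is Markov. Its semigroup $P_s$ has the bounded generator $\mathbb E_\xi\nabla_\xi$ and commutes with $\nabla_\xi$. Differentiating $P_s[P_{t-s}F\cdot P_{t-s}F']$ in $s$ and integrating over $[0,t]$, we get
$$
\operatorname{Cov}\big(F(Z_t),F'(Z_t)\mid\bar A,a\big)=\int_0^t\mathbb E[U_sU'_s\mid\bar A,a]\,ds ,
$$
where $U_s=\mathbb E[D\mid\bar A,a,Z_s,\xi]$ and $U'_s=\mathbb E[D'\mid\bar A,a,Z_s,\xi]$. We have $UU'\ge-U_-|U'|-|U|U'_-$. By the Jensen and Cauchy–Schwarz inequalities and (7), the mean of this covariance is at least
$$
-2t\sqrt{\mathbb ED^2\;\mathbb ED_-^2}=-o(1).
$$

*Step 4: symmetry.* Since $c_N(-y,-a)=c_N(y,a)$ and $p_N$ is even, $F(Z_t)$ and $F'(Z_t)$ have the same mean given $(\bar A,a)$. Consequently,
$$
\mathbb E[F(Z_t)F'(Z_t)]\ge(\mathbb EF(Z_t))^2-o(1).
$$
By (3) and Markov's inequality, $\mathbb P(c_N(Y_N,a)>(1-2\epsilon)\Lambda)\le\beta+o(1)$, uniformly in $N\ge N_0$. Hence $\mathbb EF(Z_t)\ge1-\beta-o(1)$. Finally, $F(Z_t)F'(Z_t)$ is at most the indicator of $\mathcal E_{\nu_t}((1-\epsilon)\Lambda)$. The claim follows by averaging over $\nu_t$. ∎

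**Proof of Theorem 1.** Take $\epsilon$ so small that $\beta=\alpha/((1-4\epsilon)(1-2\epsilon))<1$. By (4) with $j=0$, the hypothesis of Lemma 2 holds. Let $N$ be the integer it provides. Apply Lemma 1 with $\tau=(1-\epsilon)\Lambda$ and $r=\lceil e^{(1-\epsilon/2)\Lambda}\rceil$, noting that $r\le\epsilon k$ for large $k$. Since $k/n\le e^{-\Lambda}$, the bound of Lemma 1 is at most $4e^{-\epsilon\Lambda/2}=o(1)$. The failure probability is thus at least $(1-\beta)^2-o(1)$. Let $\epsilon\to0$. ∎

**Remark 1.** The proof also applies to a noiseless linear sketch, that is, a random homomorphism from $\mathbb Z^n$ to a finite abelian group $H$. One sets $g_j=0$, uses probability mass functions, and replaces $\frac m2\log(1+\rho)$ by $\log|H|$. The two exponential moments are then at most 1, which is all that is needed.

Hence a reliable sketch has $\log|H|\ge(1-o(1))k\Lambda$. By (2), this is attained by folding and then applying a random linear form modulo a prime of size $e^{(1+o(1))k\Lambda}$. For $n\ge k^2$, linear retrieval of signs therefore costs $(1+o(1))\log_2k$ bits per key, to be compared with the static and dynamic costs recalled in Section 1.

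### 4.2 Worst-case perturbations

**Theorem 2.** *In the worst-case model, let*
$$
m_{\rm wc}=\frac{k\Lambda}{\log(\sqrt k/\eta)} .
$$
*Fix $\epsilon\in(0,1)$. If $m\ge(1+\epsilon)m_{\rm wc}$, Algorithm 1 with the folded design succeeds with probability $1-o(1)$. If $m\le(1-\epsilon)m_{\rm wc}$, every estimator with every admissible design fails with probability at least $\epsilon^2-o(1)$.*

**Proof.** Since $\|w\|_\infty\le\eta$, the true $z$ is feasible in Algorithm 1. If $z'=z+h$ is also feasible, then $\|Gh\|_\infty\le2\eta$. For a fixed integer vector $h\ne0$, this has probability at most $\min\{0.96,\,2\eta/\|h\|_2\}^m$.

There are at most $(2n'+1)^{k/\log^2k}=e^{o(k)}$ vectors $h$ with $\|h\|_2^2\le k/\log^2k$. As $m/k$ is bounded away from zero, their total contribution is $o(1)$. By (2), there are at most $e^{(1+o(1))k\Lambda}$ other candidates. Each contributes at most
$$
(2\eta\log k/\sqrt k)^m\le e^{-(1+\epsilon-o(1))k\Lambda}.
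$$
Thus, with probability $1-o(1)$, the only feasible point is $z$, for all the perturbations at once.

For the converse, any $w$ with $\|w\|_\infty\le\eta':=\Delta_y+\Delta_A\|x\|_1$ is produced by perturbations within the bounds, namely
$$
\delta_y=\Delta_yw/\eta',\qquad\delta_A=-\Delta_Aw\operatorname{sign}(x)^T/\eta' .
$$
For typical $x$ we have $\eta'\ge\eta/2$. Gaussian noise with $\sigma=\eta/\log k$ satisfies $\|w\|_\infty\le\eta/2$ with probability $1-o(1)$. For this noise, $\frac12\log(1+\rho)=(1+o(1))\log(\sqrt k/\eta)$, and Theorem 1 applies. ∎

### 4.3 Gaussian designs and the $\ell_2$ stage

**Theorem 3.** *Consider the Gaussian design in the uniform model, or in the Gaussian-noise model with fixed $\rho$ and $m=O(k\log k)$. Fix $\epsilon\in(0,1)$, and let $m_{\rm G}=\operatorname{median}\{m_1,m_2,m_3\}$.*

*(a) The success probability of the $\ell_2$ stage tends to 1 if $m\ge(1+\epsilon)m_3$, and to 0 if $m\le(1-\epsilon)m_3$.*

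*(b) The success probability of the best estimator tends to 1 if $m\ge(1+\epsilon)m_{\rm G}$, and to 0 if $m\le(1-\epsilon)m_{\rm G}$.*

We need three lemmas. The first allows us to work with Gaussian noise.

**Lemma 3.** *The laws of $(\bar A,x,w)$ in the uniform model and in the Gaussian-noise model with the same $\rho$ are at total variation distance $o(1)$.*

**Proof.** Fix a typical $x$. The $m$ entries of $w$ are independent, and each is a sum of independent centered uniform variables. We replace these by Gaussian variables of the same variances.

Consider first the summands coming from the isolated atoms. The normalized sum of $N$ independent, identically distributed, centered uniform variables has relative entropy $O(N^{-2})$ with respect to $\mathcal N(0,1)$ [2, Corollary 1.2]. By Pinsker's inequality, replacing these sums in all the rows costs $O(\sqrt m/k)$.

At most $Q+1$ bounded summands remain in each row, and each row now contains a Gaussian term with variance of order $k$. The fourth derivative of its density has $L^1$ norm $O(k^{-2})$. By Taylor's formula, each further replacement, which preserves three moments, costs $O(k^{-2})$. The total is $O(m(Q+1)/k^2)=o(1)$.

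The resulting variance is $(\Delta_A^2\|x\|_2^2+\Delta_y^2)/3$. Since $\mathbb E(\|x\|_2^2-k)^2\le2k^2/n$, it equals $\sigma^2(1+O_P(n^{-1/2}+k^{-1}))$. Changing it to $\sigma^2$ costs $O_P(m/n+m/k^2)=o_P(1)$ in relative entropy. ∎

The second lemma is a variant of known results on approximate recovery, in particular [15, Theorem 4]. We prove the version that we need, for signed vectors and arbitrary $\rho$.

**Lemma 4.** *Let $G$ be a Gaussian design and $\bar y=Gx+w$, where $x\in\mathcal T$ is fixed, $w\sim\mathcal N(0,\sigma^2I)$ is independent of $G$, and $k/\sigma^2\to\rho\in(0,\infty)$. Let $m\ge(1+\epsilon)m_2$, with no upper bound on $m$. Let $\hat x$ minimize $\|\bar y-Gx'\|_2$ over $\mathcal T$. For each $\delta>0$ there is $\kappa>0$ such that, for large $k$, with probability at least $1-e^{-\kappa m}$,*
$$
\|\hat x-x\|_2^2\le\delta k,\qquad\|G(\hat x-x)\|_2^2\le\delta mk .
$$

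**Proof.** Write $x'\in\mathcal T$ as $x-u+v$, with $u$ supported in $S$ and $v$ supported outside $S$. There are at most $\binom{3k}k\le8^k$ possible vectors $u$, and $m/k\to\infty$. Fix a small $\gamma>0$. Except with probability exponentially small in $m$,
$$
\|w\|_2^2\le(1+\gamma)m\sigma^2,\qquad\|w+Gu\|_2^2\ge(1-\gamma)m(\sigma^2+\|u\|_2^2)\quad\text{for all }u .
$$
Condition on $w$ and $G_S$ with these properties. Fix $\delta_0\in(0,1)$ and a vector $u$ with $\ell:=\min\{k,\|u\|_2^2\}\ge\delta_0k$. We have
$$
\|v\|_1\le k-\|x\|_1+\|u\|_1\le\|u\|_2^2+k/\log k,
$$
and also $\|v\|_1\le k$. By (2), there are at most $\exp(\ell\log(n/k)+o(m))$ possible vectors $v$.

If $x'$ is a minimizer, then $\|w+Gu-Gv\|_2\le\|w\|_2$. For small $\gamma$, this forces $v\ne0$, and $Gv$ must be within an angle $\theta$ of $w+Gu$, where
$$
\sin^2\theta=\frac{1+\gamma}{(1-\gamma)(1+\ell/\sigma^2)}<1 .
$$
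The direction of $Gv$ is uniform, so this has probability at most $\sin^{m-1}\theta$. By concavity, $\log(1+\ell/\sigma^2)\ge\frac\ell k\log(1+k/\sigma^2)$. Summing over $v$ and $u$, we obtain the bound
$$
\exp\Big(o(m)+\frac m2\Big[3\gamma-\frac{\epsilon\,\delta_0}{1+\epsilon}\log(1+\rho)\Big]\Big),
$$
which is exponentially small if $\gamma$ is small enough.

Therefore the minimizer has $\|u\|_2^2<\delta_0k$. It then has $\|v\|_2^2=\|\hat x\|_2^2-\|x-u\|_2^2\le(2\sqrt{\delta_0}+o(1))k$. Since $\delta_0$ is arbitrary, we may assume $\|\hat x-x\|_2^2\le\delta k/4$.

Finally, for small $\delta$, (2) shows that at most $e^{m/4}$ integer vectors $h$ have $\|h\|_2^2\le\delta k/4$. Each satisfies $\|Gh\|_2^2\le4m\|h\|_2^2$, except with probability at most $e^{-m/2}$. ∎

The third lemma accounts for the energy of a single column.

**Lemma 5.** *In the Gaussian-noise model, for any design, any estimator and any fixed $\beta\in(0,1)$,*
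$$
\mathbb P(\text{success})\le\mathbb P\big(\|\bar Aa\|_2^2>2\beta\sigma^2\log k\big)+o(1),
$$
*where $a$ is an independent atom.*

**Proof.** Take $\beta<\beta'<1$. Let $\mathcal E$ be the event that the position of $a$ differs from those of $a_1,\dots,a_k$, and that
$$
\frac{\|\bar Aa\|_2^2}{2\sigma^2}+\frac{|\langle\bar Aa,w\rangle|}{\sigma^2}\le\beta'\log k .
$$
If the first term is at most $\beta\log k$, the second is $O_P(\sqrt{\log k})$. It thus suffices to prove that $\mathbb P(\text{success},\mathcal E)=o(1)$.

The event $\mathcal E$ is invariant under $a\mapsto-a$. At the price of a factor 2, we may therefore require that $a$ disagree with $\hat s(\bar y)$. On $\mathcal E$, the density $\varphi$ of the noise satisfies $\varphi(w)\le k^{\beta'}\varphi(w-\bar Aa)$. Hence $\mathbb P(\text{success},\mathcal E)$ is at most $2k^{\beta'}$ times the probability of the following event: among $a_1,\dots,a_k,a$, the atom $a$ is the only isolated one that disagrees with $\hat s(\bar A(x+a)+w)$. By symmetry, this probability is at most $1/(k+1)$. ∎

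**Proof of Theorem 3.** By Lemma 3, we may assume Gaussian noise. We write $G=\bar A$, and $G_{-i}$ for $G$ without its $i$th column.

Fix a typical $x$. For $i\in S$, let $w^{(i)}=w+x_iG_i$. The pair $(G_{-i},w^{(i)})$ determines $\bar y$. Given this pair,
$$
G_i\sim\mathcal N\Big(\frac{x_i\,w^{(i)}}{\sigma^2+x_i^2},\ \frac{\sigma^2}{\sigma^2+x_i^2}\,I\Big). \tag{8}
$$

**Part (a).** By the Sherman–Morrison formula, $x^\sharp_i$ has the sign of $\langle G_i,b_i\rangle$, where $b_i$ is the unit vector in the direction of $(G_{-i}G_{-i}^T+\lambda I)^{-1}\bar y$. With probability at least $1-2e^{-k/2}$, the singular values of $G_{-i}$ are within $\sqrt m+\sqrt k$ of $\sqrt{n-1}$ [10, Theorem 9.26]. Then $\|b_i-\bar y/\|\bar y\|_2\|_2=o(1)$.

The mean in (8) has norm $O(\sqrt{\log k})$, except with probability at most $e^{-k/2}$. By (8) and a union bound,
$$
\max_{i\in S}|\langle G_i,b_i\rangle-T_i|=o_P(\sqrt{\log k}),\qquad\text{where }T=G^T\bar y/\|\bar y\|_2 .
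$$

Let $V=\|x\|_2^2+\sigma^2$. Given $\bar y$, the vector $T$ is Gaussian, with mean $x\|\bar y\|_2/V$ and covariance $I-xx^T/V$. Adding an independent $\mathcal N(0,xx^T/V)$ vector makes the covariance equal to $I$, and changes the entries by $O_P(k^{-1/2})$. Therefore, uniformly in $i\in S$,
$$
\operatorname{sign}(x_i)\langle G_i,b_i\rangle=|x_i|\sqrt{2(m/m_3)\log k}+\zeta_i+o_P(\sqrt{\log k}),
$$
with independent standard normal $\zeta_i$. The minimum of the $\zeta_i$, whether over $S$ or over $\{i:|x_i|=1\}$, is $-(1+o_P(1))\sqrt{2\log k}$. This proves (a).

**Part (b), sufficiency.** As $m_1<m_3$, we have $m_{\rm G}=\min\{m_3,\max\{m_1,m_2\}\}$. In view of (a), it is enough to show that Algorithm 2, without folding, succeeds when $m\ge(1+\epsilon)\max\{m_1,m_2\}$.

For $i\in S$, let $r^{(i)}$ be the residual used in Algorithm 2. It is a function of $(G_{-i},w^{(i)})$. Apply Lemma 4 to $G_{-i}$, with noise $w^{(i)}$. Except with probability exponentially small in $m$,
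$$
\|r^{(i)}-w^{(i)}\|_2^2\le\delta mk,\qquad\|w^{(i)}\|_2^2\ge(1-\delta)m(\sigma^2+x_i^2).
$$
In this case, the cosine of the angle between $r^{(i)}$ and $w^{(i)}$ is $1-O(\delta)$. By (8), the conditional probability that $\langle G_i,r^{(i)}\rangle$ has the wrong sign is at most
$$
\exp\Big(-(1-O(\delta))\frac{m}{2\sigma^2}\Big)\le k^{-(1-O(\delta))(1+\epsilon)} .
$$
For small $\delta$, a union bound over $S$ concludes the argument.

**Part (b), necessity.** We also have $m_{\rm G}=\max\{m_1,\min\{m_2,m_3\}\}$. Additional rows cannot harm the best estimator, so two values of $m$ need to be considered.

If $m=\lfloor(1-\epsilon)m_1\rfloor$, then $\|Ga\|_2^2=(1+o_P(1))m$, and Lemma 5 with $\beta=1-\epsilon/2$ gives the result.

Now let $m=\lfloor(1-\epsilon)\min\{m_2,m_3\}\rfloor$, and set
$$
\mu=\frac{m\rho}{2k(1+\rho)},\qquad N=k-\lceil k/\log k\rceil .
$$
Then $\mu\to\infty$. Since $\rho/(1+\rho)\le\log(1+\rho)$, we also have $\mu\le(1-\epsilon)\Lambda$. We claim that
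$$
c_N(Y_N,a)/\mu\to1\quad\text{in probability}. \tag{9}
$$

We first bound the mean, by an area argument in the spirit of [15]. Fix $\vartheta\in(1-\epsilon,1)$ and let $j=\lfloor\vartheta k\rfloor$. Consider the channel that defines $\mathcal I_N(j)$, whose signal-to-noise ratio tends to $\vartheta\rho$. Increase its number of rows to
$$
m'=\Big\lceil(1+\delta)\frac{2j\log(n/j)}{\log(1+\vartheta\rho)}\Big\rceil\ge m .
$$
Lemma 4, with $j$ in place of $k$, yields an estimate $\hat x$ with at most $j$ non-zero entries. By symmetry, for each $l\le j$, its support contains the position of $a_l$ with probability at least $1-2\delta$. For an independent atom this probability is at most $j/n$. Data processing gives
$$
I(a_l;\hat x)\ge(1-2\delta)\log(n/j)-\log2 .
$$
Since the atoms are independent, the $m'$ rows carry at least $(1-3\delta)j\log(n/j)$ nats about them.

The rows, together with their outputs, are independent and identically distributed given the atoms. The information is therefore concave in the number of rows, and $m$ rows carry at least a fraction $m/m'$ of it. As $\delta$ is arbitrary,
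$$
\mathcal I_N(j)\ge(1-o(1))\frac m2\log(1+\vartheta\rho).
$$
Inserting this in (4) and letting $\vartheta\to1$, we obtain $J_N\le(1+o(1))\mu$.

Next, we bound the lower tail. Let $W=Y_N+Ga$. The position of $a$ is new with probability $1-o(1)$, and $m/k\to\infty$. Hence
$$
\langle Ga,W\rangle/\|W\|_2=(1+o_P(1))\sqrt{2\mu}.
$$
For an independent atom $a'$, the variable $\langle Ga',W\rangle/\|W\|_2$ is standard normal given that the position of $a'$ is new, which fails with probability at most $k/n$. Moreover, $e^{c_N}$ is the likelihood ratio between the laws of $(G,a,W)$ and $(G,a',W)$. Splitting according to whether the statistic exceeds $(1-\delta)\sqrt{2\mu}$, we get
$$
\mathbb P\big(c_N(Y_N,a)\le(1-3\delta)\mu\big)\le o(1)+e^{(1-3\delta)\mu}\big(e^{-(1-\delta)^2\mu}+k/n\big)=o(1).
$$
Together with (3), this gives $\mathbb E(c_N/\mu-1)_-\to0$. Since $\mathbb E(c_N/\mu-1)\le o(1)$, (9) follows.

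Relation (9) holds for $-a$ as well. Thus $\mathcal E_N((1-\epsilon/2)\Lambda)$ has probability $1-o(1)$. Lemma 1 with $r=\lceil e^{(1-\epsilon/4)\Lambda}\rceil\le k-N$ shows that the success probability tends to 0. ∎

**Remark 2.** Let $n=k^b$. By Theorem 3, the $\ell_2$ stage attains the optimal threshold for the Gaussian design if and only if
$$
b\ge1+\Big(1+\frac1\rho\Big)\log(1+\rho).
$$
In this range, no estimator improves its leading constant, whatever its computational cost.

### 4.4 Optimal designs for random perturbations

**Theorem 4.** *Consider the perturbation models of Theorem 3, and let*
$$
m_{\rm opt}=\max\Big\{\frac{2k\log k}{\rho},\ \frac{2k\Lambda}{\log(1+\rho)}\Big\}.
$$
*Fix $\epsilon\in(0,1)$. If $m\ge(1+\epsilon)m_{\rm opt}$, Algorithm 2 with the folded design succeeds with probability $1-o(1)$. If $m\le(1-\epsilon)m_{\rm opt}$, every estimator with every admissible design fails with probability at least $\epsilon^2-o(1)$.*

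**Proof.** By Lemma 3, we may assume Gaussian noise. After folding, the dimension is $n'$, and $\log(n'/k)=(1+o(1))\Lambda$. The analysis of Algorithm 2 in the proof of Theorem 3 holds for every typical vector, and it gives the first claim.

If the second term of the maximum is the larger one, the converse is Theorem 1. Otherwise, $\mathbb E\|\bar Aa\|_2^2\le m\le2(1-\epsilon)\sigma^2\log k$. By Lemma 5 and Markov's inequality, the success probability is at most $(1-\epsilon)/\beta+o(1)$ for every $\beta<1$. ∎

**Remark 3.** For $n=k^b$ with $b>2$, we have $m_{\rm opt}<m_{\rm G}$ by a constant factor. The folded design then has repeated columns, so its coherence is 1. Low coherence, which underlies the sufficient conditions in [9], is thus not needed to find the orthant. Of course, the folded rows alone cannot identify the support.

## 5 Numerical illustration

The table gives the limits of the thresholds divided by $k\log k$, for $\rho=10$ and $n=k^b$. The entries are evaluations of the formulas above, not simulations. The second column is the number of measurements necessary to recover almost all of the support.

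| $b$ | Support, $m_2$ | Orthant by $\ell_2$ stage, $m_3$ | Orthant with Gaussian design, $m_{\rm G}$ | Orthant with best design, $m_{\rm opt}$ |
|---|---|---|---|---|
| 1.1 | 0.08 | 2.20 | 0.20 | 0.20 |
| 2 | 0.83 | 2.20 | 0.83 | 0.83 |
| 3 | 1.67 | 2.20 | 1.67 | 0.83 |
| 6 | 4.17 | 2.20 | 2.20 | 0.83 |

With the best design, the orthant becomes cheaper than the support as soon as $b>2$. With the Gaussian design, this happens only beyond $b\approx3.64$, which is also the point where the $\ell_2$ stage becomes optimal.

## 6 Conclusions

We have determined, with exact leading constants, how many perturbed linear measurements are needed to find an orthant containing a sparse vector. The information required is $k\log\min\{k,n/k\}$ nats. A preliminary estimate of the signs therefore needs less information than the vector itself only beyond $n=k^2$. For Gaussian matrices, whenever the orthant is cheaper than the support, the $\ell_2$ stage of [9] is optimal.

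The lower bounds hold for every class of vectors that contains the typical vectors of Section 2, while the matching upper bounds use the integer amplitudes. Three questions remain open. The first is to find the exact constants for amplitudes in an interval. The second is to attain $m_{\rm wc}$ and $m_{\rm opt}$ in polynomial time. The third is whether, for columns of equal norm, the failure probability in Theorem 1 tends to one.
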